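\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Layerwise Feature Compression and Discrimination in Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent As data pass through a trained classifier, samples of one class draw together and different classes move apart. Wang, Li, Yaras, Zhu, Balzano, Hu and Qu quantified both effects for deep linear networks with nearly orthonormal inputs and minimum-norm, balanced, approximately low-rank weights. Their proof follows singular subspaces through the network by perturbation theory. We give a short proof of their full theorem that uses only the powers of the Gram matrix of the first layer. Compression follows from one quadratic inequality for this matrix, and discrimination follows from a bound on the condition number of the class means. The argument needs fewer hypotheses, gives smaller constants, and leaves no unspecified error terms.
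\end{abstract}

\section{Introduction}\label{sec:intro}

The features learned by deep classifiers have a regular geometry. In the last hidden layer, each class concentrates at its mean and the means are well separated, a phenomenon called neural collapse \cite{papyan}. Experiments show that this geometry builds up gradually, with each layer improving a measure of separation by about the same factor \cite{hesu}.

\paragraph{Theoretical results on feature compression and discrimination.}
Wang et al.\ \cite{wang} proved a law of this kind for deep linear networks (DLNs). Their main theorem bounds, from above and below, the factor by which each layer reduces the ratio of within-class to between-class variance. It also bounds the separation of the class means from below by a linear function of the layer index.

\paragraph{Why look for another proof?}
The proof in \cite{wang} takes a singular value decomposition of every layer and matches the singular subspaces of adjacent layers. It then locates the data relative to these subspaces, using the Davis--Kahan theorem, and expands the inner products of class means term by term. Yet both metrics depend only on inner products of features, and for balanced weights these are given by the powers of a single matrix. Working with those powers makes all four steps unnecessary.

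\subsection{Our Contributions}

We prove the main theorem of \cite{wang}, restated as Theorem~\ref{thm:wang}, through the stronger Theorem~\ref{thm:main}. Let $A=W_1^TW_1$ be the Gram matrix of the first layer, and let $W$ be the product of all $L$ layers. Balancedness is used only through the following fact.
\begin{center}
\fbox{\parbox{0.86\textwidth}{\centering\itshape Inner products at the $l$-th hidden layer are given by $A^l$, and\\ $A^L-\delta A^{L-1}\preceq W^TW\preceq A^L+\delta A^{L-1}$.}}
\end{center}
Here $\delta$ is the imbalance of the last layer. These inequalities force a gap between the eigenvalues $\lambda_K$ and $\lambda_{K+1}$ of $A$, where $K$ is the number of classes. Each half of the theorem then takes one further idea.
\begin{itemize}
\item \emph{Compression.} The matrix $(A-\lambda_KI)(A-\lambda_{K+1}I)$ is positive semidefinite. This relates the factors by which two successive layers multiply a variance. We read the relation forward from the input for the between-class variance, and backward from the output for the within-class variance.
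\item \emph{Discrimination.} The minimum-norm solution stretches every combination of class means almost as much as the norms of its layers allow. No such combination can therefore fall behind at a hidden layer. Hence the class means stay well conditioned, and so nearly orthogonal.
\end{itemize}

\paragraph{Differences and connections to the existing literature.}
We know of no earlier proof of the theorem besides the original one. That proof rests on six lemmas, several auxiliary results, two lemmas from \cite{acgh}, and the Davis--Kahan theorem. Ours rests on four lemmas of a few lines each and compares no subspaces. The identity behind the boxed inequalities already occurs in the proof of \cite[Lemma~3]{wang}, where its error term is bounded in Frobenius norm. The simplification comes from bounding that term by $\pm\delta A^{L-1}$ instead, so that it is small wherever the features are small. Section~\ref{sec:prior} credits the other ingredients.

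\subsection{Notation and Paper Organization}

\paragraph{Notation.}
We write $[L]=\{1,\dots,L\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The $i$-th largest singular value is $\sigma_i(\cdot)$, the $k$-th coordinate vector is $e_k$, and $\mathbf 1_n$ is the all-ones vector. For symmetric matrices, $S\preceq T$ means that $T-S$ is positive semidefinite. In that case the $i$-th largest eigenvalue of $S$ is at most that of $T$, by the min--max principle \cite{hj}. This and the spectral theorem are the only outside results we use. Statement numbers in \cite{wang} refer to its arXiv version.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the results, Section~\ref{sec:prior} reviews related work, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:proof} contains the complete proofs.

\section{Preliminaries}\label{sec:prelim}

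\subsection{Problem Setup}

There are $K\ge2$ classes, and class $k$ has $n$ samples $x_{k,1},\dots,x_{k,n}\in\R^d$. Let $N=nK$. The samples, grouped by class, are the columns of $X\in\R^{d\times N}$, and the label matrix is $Y=I_K\otimes\mathbf 1_n^T$. A DLN of depth $L\ge2$ has weights $W_1,\dots,W_{L-1}\in\R^{d\times d}$ and $W_L\in\R^{K\times d}$. We put $W_{l:1}=W_l\cdots W_1$ and $W_{0:1}=I$.

\subsection{The Metrics of Compression and Discrimination}

For $0\le l\le L-1$, the features at layer $l$ are $z_{k,i}^l=W_{l:1}x_{k,i}$. Their class means are $\mu_k^l=\frac1n\sum_iz_{k,i}^l$, their global mean is $\mu^l=\frac1K\sum_k\mu_k^l$, and their covariances within and between classes are
\[
\Sigma_W^l=\frac1N\sum_{k,i}(z_{k,i}^l-\mu_k^l)(z_{k,i}^l-\mu_k^l)^T,\qquad
\Sigma_B^l=\frac1K\sum_k(\mu_k^l-\mu^l)(\mu_k^l-\mu^l)^T .
\]

\begin{definition}[\cite{wang}]
The compression and discrimination metrics of layer $l$ are
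\[
C_l=\frac{\Tr(\Sigma_W^l)}{\Tr(\Sigma_B^l)},\qquad
D_l=1-\max_{k\ne k'}\frac{\langle\mu_k^l,\mu_{k'}^l\rangle}{\|\mu_k^l\|\,\|\mu_{k'}^l\|}.
\]
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Main Theorem}

The two assumptions below are those of \cite{wang}.

\begin{assum}\label{as:data}
We have $d\ge N$, and for some $\theta\in[0,1/4)$ every entry of $X^TX-I$ has absolute value at most $\theta/N$.
\end{assum}

\begin{assum}\label{as:weights}
We have $d>2K$, and the weights have the following properties.\\
(i) \emph{Minimum norm:} $W_{L:1}=Y(X^TX)^{-1}X^T$.\\
(ii) \emph{Balancedness:} for some $\delta>0$,
\[
W_{l+1}^TW_{l+1}=W_lW_l^T\quad(l\in[L-2]),\qquad \|W_L^TW_L-W_{L-1}W_{L-1}^T\|_F\le\delta .
\]
(iii) \emph{Approximate low rank:} for some $0\le\rho<\varepsilon<1$,
\[
\varepsilon-\rho\le\sigma_i(W_l)\le\varepsilon\qquad(l\in[L-1],\ K<i\le d-K).
\]
\end{assum}

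To shorten the statements, set
\[
\alpha=(n/2)^{1/L},\qquad\beta=(2n)^{1/L},\qquad t_0=2,\qquad t_l=1\quad(l\ge1).
\]

\begin{theorem}[{\cite[Theorem 1]{wang}}]\label{thm:wang}
Let Assumptions~\ref{as:data} and~\ref{as:weights} hold with
\begin{equation}\label{eq:params}
\delta\le\min\Big\{\frac{\beta}{30L^2},\frac{n^{1/L}}{128\sqrt K},\frac1{16\sqrt K}\Big\},\qquad
\varepsilon\le\min\Big\{\frac{n^{1/(2L)}}4,1\Big\},\qquad
\rho\le\frac{\varepsilon}{2L\sqrt n}.
\end{equation}
(i) \emph{Compression:} for $n\ge4$ and $0\le l\le L-2$,
\[
\frac{c\,\varepsilon^2}{\kappa\beta}\le\frac{C_{l+1}}{C_l}\le\frac{t_l\,\kappa\,\varepsilon^2}{c\,\alpha},
\qquad\text{where}\quad c=\frac{(n-3)K-1}{(n-1)K+1},\quad\kappa=\frac{1+n^{-\Omega(1)}}{1-n^{-\Omega(1)}}.
\]
(ii) \emph{Discrimination:} for $l\in[L-1]$,
\[
D_l\ge1-32(\theta+4\delta)\Big(2-\frac{l+1}L\Big)-n^{-\Omega(1)}.
\]
\end{theorem}

The condition $n\ge4$ is implicit in \cite{wang}. For $n\le3$ we have $c<0$, so the upper bound in (i) would be negative. We derive Theorem~\ref{thm:wang} from the following statement.

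\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:data} and Assumption~\ref{as:weights}(i),(ii) hold with $\delta\le\beta/(30L^2)$.\\
(i) \emph{Compression:} if also Assumption~\ref{as:weights}(iii) holds and $n\ge4$, then for $0\le l\le L-2$,
\[
\frac{n-3}{n-1}\cdot\frac{(\varepsilon-\rho)^2}{\beta}\le\frac{C_{l+1}}{C_l}\le\frac{t_l\,\varepsilon^2}{\alpha}.
\]
(ii) \emph{Discrimination:} for $0\le l\le L-1$,
\[
D_l\ge1-\theta-\delta/\alpha .
\]
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendices~\ref{app:weights}--\ref{app:disc}. Appendix~\ref{app:wang} checks that it gives Theorem~\ref{thm:wang} with $\kappa=(1+n^{-1/2})/(1-n^{-1/2})$ and without the term $n^{-\Omega(1)}$ in part (ii).

\subsection{Discussions on Theorem~\ref{thm:main}}

\paragraph{Which hypotheses are used.}
Of the conditions in \eqref{eq:params}, Theorem~\ref{thm:main} keeps only the first bound on $\delta$. The bound on $\rho$ serves only to replace $(\varepsilon-\rho)^2$ by $\varepsilon^2/\kappa$. Discrimination does not need the low-rank assumption.

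\paragraph{The linear rate of discrimination.}
The bound in Theorem~\ref{thm:main}(ii) does not depend on $l$, but it exceeds the linear bound of Theorem~\ref{thm:wang}(ii) at every layer. The same lemmas also give a linear bound in which the contribution of $\theta$ decreases to zero as $l$ approaches $L$. This supplement is not needed for either theorem.

\begin{proposition}\label{prop:linear}
Under the hypotheses of Theorem~\ref{thm:main}(ii), for $0\le l\le L-1$,
\[
D_l\ge1-\frac{16}{15}\,\theta\Big(1-\frac lL\Big)-\frac{2\delta}{\alpha}.
\]
\end{proposition}

\section{Relationship to Prior Work}\label{sec:prior}

\paragraph{Layerwise collapse in linear networks.}
The closest work is \cite{wang}. Besides the setting and the identity mentioned in Section~\ref{sec:intro}, we take from it the idea of discarding the $K$ smallest singular directions to bound the within-class variance from below. Earlier, Yaras et al.\ \cite{yaras} proved geometric decay of $C_l$ for orthogonal data. Jacot et al.\ \cite{jacot} allow nonlinear early layers and approximate balancedness, and they measure the orthogonality of class means by a condition number, as we do. Their Theorem~3.1 concerns the last hidden layer and does not bound the ratios $C_{l+1}/C_l$. Gawade et al.\ \cite{gawade} derive a geometric law in a different model, namely the kernel equations of Bayesian DLNs with an exchangeable input kernel.

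\paragraph{Balancedness and classical matrix inequalities.}
Products of balanced layers were expressed as matrix powers by Arora, Cohen and Hazan \cite{ach}, and approximate versions appear in \cite{acgh,jacot}. The positivity of $(A-aI)(A-bI)$ across a spectral gap is the device behind the eigenvalue bounds of Temple \cite{temple} and Kato \cite{kato}. The monotonicity in Lemma~\ref{lem:ratio} is the classical log-convexity of moments. Fang, Calhoun and Bi \cite{fang} observe this monotonicity for the layer gains of balanced DLNs in their study of sharpness. The passage from a condition number to an angle in Appendix~\ref{app:disc} is a case of Wielandt's inequality \cite{hj}. Our contribution is to show that these tools suffice for Theorem~\ref{thm:wang}. We prove each of them in the form we need.

\section{Conclusion}\label{sec:concl}

The compression and discrimination theorem of \cite{wang} follows from a semidefinite comparison of $W^TW$ with the powers of $W_1^TW_1$. Like the original proof, ours relies on exact balancedness of the hidden layers. It would be interesting to find an equally short argument for layerwise bounds when every layer is only approximately balanced.

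\appendix

\section{Proofs of the Results in Section~\ref{sec:main}}\label{sec:proof}

Throughout, Assumption~\ref{as:data} and Assumption~\ref{as:weights}(i),(ii) hold with $\delta\le\beta/(30L^2)$. Since $\|X^TX-I\|_F\le\theta$, and since $L\ge2$ gives $\beta\le2\alpha$, we have
\begin{equation}\label{eq:basic}
(1-\theta)I\preceq X^TX\preceq(1+\theta)I,\qquad\delta\le\frac{\alpha}{30L}.
\end{equation}
Write $W=W_{L:1}$ and $A=W_1^TW_1$, and let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $A$. Note that $WX=Y$ and $YY^T=nI$.

\subsection{Properties of the Weight Matrices}\label{app:weights}

We first express the network in terms of $A$.

\begin{lemma}\label{lem:powers}
We have $W_{l:1}^TW_{l:1}=A^l$ for $0\le l\le L-1$, and
\begin{equation}\label{eq:sandwich}
A^L-\delta A^{L-1}\preceq W^TW\preceq A^L+\delta A^{L-1}.
\end{equation}
\end{lemma}
\begin{proof}
For $2\le l\le L-1$, balancedness gives $W_lW_l^TW_{l:1}=W_l\,(W_{l-1}W_{l-1}^TW_{l-1:1})$. By induction, $W_lW_l^TW_{l:1}=W_{l:1}A$ for all $l\in[L-1]$. With $\Delta_l=W_{l+1}^TW_{l+1}-W_lW_l^T$, it follows that
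\[
W_{l+1:1}^TW_{l+1:1}=W_{l:1}^TW_{l:1}A+W_{l:1}^T\Delta_lW_{l:1}.
\]
For $l\le L-2$ we have $\Delta_l=0$, which gives the first claim. For $l=L-1$ we have $-\delta I\preceq\Delta_l\preceq\delta I$, which gives \eqref{eq:sandwich}.
\end{proof}

Comparing eigenvalues in \eqref{eq:sandwich} locates the spectrum of $A$.

\begin{lemma}\label{lem:spectrum}
We have $\lambda_1^{L-1}(\lambda_1-\delta)\le n/(1-\theta)$, as well as
\[
\lambda_{K+1}\le\delta\qquad\text{and}\qquad\alpha+2\delta\le\lambda_K\le\lambda_1\le\beta .
\]
\end{lemma}
\begin{proof}
Since $WW^T=Y(X^TX)^{-1}Y^T$, the matrix $W^TW$ has rank $K$, and its nonzero eigenvalues lie in $[\frac n{1+\theta},\frac n{1-\theta}]\subset[\frac{4n}5,\frac{4n}3]$. The left inequality of \eqref{eq:sandwich}, at a top eigenvector of $A$, gives the first claim. It also gives $\lambda_{K+1}\le\delta$, because otherwise $W^TW$ would be positive definite on a subspace of dimension $K+1$. The right inequality gives $W^TW\preceq(A+\delta I)^L$. Comparing $K$-th eigenvalues and using \eqref{eq:basic},
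\[
(\lambda_K+\delta)^L\ge\tfrac45n>\tfrac12e^{1/10}n\ge(\alpha+3\delta)^L .
\]
Thus $\lambda_K\ge\alpha+2\delta$, and in particular $\lambda_1>\delta$. Finally, the first claim and Bernoulli's inequality give
\[
(\lambda_1-\delta)^L\le\tfrac43n<2n\big(1-\tfrac1{30}\big)\le(\beta-\delta)^L .\qedhere
\]
\end{proof}

Next we show that the layers stretch all combinations of class means almost equally. Let
\[
M=\frac{XY^T}{\sqrt{n(1+\theta)}},\qquad\eta=\frac{\delta}{\lambda_1},\qquad\gamma=\frac{(1-\theta)(1-\eta)}{(1+\theta)(1+\eta)}.
\]
The columns of $M$ are the input class means $\mu_k^0$, up to a common positive factor. Also $\eta\le\delta/\alpha\le1/60$, so $\gamma\ge\frac35\cdot\frac{59}{61}>\frac12$.

\begin{lemma}\label{lem:means}
For $0\le l\le L-1$, we have $\gamma\lambda_1^lI\preceq M^TA^lM\preceq\lambda_1^lI$.
\end{lemma}
\begin{proof}
The upper bound holds because $\|M\|\le1$. For the lower bound, $WM=\sqrt{n/(1+\theta)}\,I$ and \eqref{eq:sandwich} give
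\begin{equation}\label{eq:lower}
\frac n{1+\theta}I\preceq M^T(A^L+\delta A^{L-1})M\preceq(1+\eta)\lambda_1^{L-l}\,M^TA^lM .
\end{equation}
Now substitute $n\ge(1-\theta)(1-\eta)\lambda_1^L$, which is the first claim of Lemma~\ref{lem:spectrum}.
\end{proof}

\subsection{Analysis of Within-Class Compression}\label{app:comp}

For a matrix $S$ with $d$ rows and an integer $l\ge0$, let $m_l(S)=\Tr(S^TA^lS)$. If $AS\ne0$, these numbers are all positive, since the positive powers of $A$ share one kernel. In that case we set $r_l(S)=m_{l+1}(S)/m_l(S)$.

\begin{lemma}\label{lem:ratio}
If $AS\ne0$, then for all $l\ge0$ the ratios $r_l=r_l(S)$ satisfy $r_l\le r_{l+1}\le\lambda_1$ and
\begin{equation}\label{eq:gap}
r_{l+1}+\frac{\lambda_K\lambda_{K+1}}{r_l}\ge\lambda_K+\lambda_{K+1}.
\end{equation}
\end{lemma}
\begin{proof}
If no eigenvalue of $A$ lies strictly between $a$ and $b$, then $A^l(A-aI)(A-bI)\succeq0$. Hence $m_{l+2}-(a+b)m_{l+1}+ab\,m_l\ge0$, that is, $r_{l+1}+ab/r_l\ge a+b$. The choice $a=b=r_l$ gives $r_{l+1}\ge r_l$, and the choice $a=\lambda_{K+1}$, $b=\lambda_K$ gives \eqref{eq:gap}. The upper bound follows from $A^{l+2}\preceq\lambda_1A^{l+1}$.
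\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The matrices $\Pi=I-Y^TY/n$ and $H=I-\mathbf 1_K\mathbf 1_K^T/K$ are orthogonal projections, of ranks $K(n-1)$ and $K-1$. Let $Z=X\Pi$ and $B=MH$. The columns of $Z$ are $x_{k,i}-\mu_k^0$, and those of $B$ are $\mu_k^0-\mu^0$ up to a common factor. By Lemma~\ref{lem:powers}, $C_l$ equals $m_l(Z)/m_l(B)$ times a positive constant independent of $l$. We check below that $AZ$ and $AB$ are nonzero, so
\begin{equation}\label{eq:quotient}
\frac{C_{l+1}}{C_l}=\frac{r_l(Z)}{r_l(B)}\qquad(0\le l\le L-2).
\end{equation}

\emph{Between classes.} Lemma~\ref{lem:means} gives $m_0(B)\le K-1$ and $m_1(B)\ge\gamma\lambda_1(K-1)>0$. So $r_l(B)\ge r_0(B)\ge\lambda_K/2$ for all $l\ge0$. Inserting this in \eqref{eq:gap} yields $r_{l+1}(B)\ge\lambda_K-\lambda_{K+1}\ge\lambda_K-\delta$. As $\lambda_1\le\beta$, we obtain
\begin{equation}\label{eq:between}
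\frac{\lambda_K-\delta}{t_l}\le r_l(B)\le\beta\qquad(l\ge0).
\end{equation}

\emph{Within classes, lower bound.} Let $P$ be the orthogonal projection onto $K$ orthonormal eigenvectors of $A$ for $\lambda_{d-K+1},\dots,\lambda_d$. Assumption~\ref{as:weights}(iii) gives $\lambda_{d-K}\ge(\varepsilon-\rho)^2$, so $A\succeq(\varepsilon-\rho)^2(I-P)$. By \eqref{eq:basic},
\[
\|Z\|_F^2\ge(1-\theta)K(n-1),\qquad\|PZ\|_F^2\le K\|Z\|^2\le(1+\theta)K\le2(1-\theta)K .
\]
Therefore $m_1(Z)\ge(\varepsilon-\rho)^2\big(1-\frac2{n-1}\big)m_0(Z)>0$, and
\begin{equation}\label{eq:within-low}
r_l(Z)\ge r_0(Z)\ge\frac{n-3}{n-1}(\varepsilon-\rho)^2\qquad(l\ge0).
\end{equation}

\emph{Within classes, upper bound.} Since $WZ=Y\Pi=0$, the left inequality of \eqref{eq:sandwich} gives $m_L(Z)\le\delta\,m_{L-1}(Z)$. So $r_{l+1}(Z)\le r_{L-1}(Z)\le\delta$ for $l\le L-2$. Insert this in \eqref{eq:gap}, and use $\lambda_{K+1}\le\varepsilon^2$ from Assumption~\ref{as:weights}(iii):
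\begin{equation}\label{eq:within-up}
r_l(Z)\le\frac{\lambda_K\lambda_{K+1}}{\lambda_K+\lambda_{K+1}-\delta}\le\frac{\varepsilon^2\lambda_K}{\lambda_K-\delta}\qquad(0\le l\le L-2).
\end{equation}

The lower bound of the theorem follows from \eqref{eq:quotient}, \eqref{eq:between} and \eqref{eq:within-low}. For the upper bound, \eqref{eq:quotient}, \eqref{eq:between}, \eqref{eq:within-up} and Lemma~\ref{lem:spectrum} give
\[
\frac{C_{l+1}}{C_l}\le\frac{t_l\,\varepsilon^2\lambda_K}{(\lambda_K-\delta)^2}\le\frac{t_l\,\varepsilon^2}{\lambda_K-2\delta}\le\frac{t_l\,\varepsilon^2}{\alpha}.\qedhere
\]
\end{proof}

\subsection{Analysis of Between-Class Discrimination}\label{app:disc}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The columns $g_k$ of $W_{l:1}M$ are positive multiples of the means $\mu_k^l$. Their Gram matrix is $M^TA^lM$, so they are nonzero by Lemma~\ref{lem:means}. Fix $k\ne k'$, and let $s$ be the cosine of the angle between $g_k$ and $g_{k'}$. The two vectors $u_\pm=e_k/\|g_k\|\pm e_{k'}/\|g_{k'}\|$ have the same norm, and $u_\pm^TM^TA^lMu_\pm=2\pm2s$. Lemma~\ref{lem:means} therefore gives $1-s\ge\gamma(1+s)$, that is,
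\[
s\le\frac{1-\gamma}{1+\gamma}=\frac{\theta+\eta}{1+\theta\eta}\le\theta+\frac\delta\alpha .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wang}}\label{app:wang}

\begin{proof}
By \eqref{eq:params}, Theorem~\ref{thm:main} applies. Take $\kappa=(1+n^{-1/2})/(1-n^{-1/2})$. For $n\ge4$ we have $0<c\le\frac{n-3}{n-1}\le1\le\kappa$, and the bound on $\rho$ gives
\[
(\varepsilon-\rho)^2\ge\varepsilon^2(1-2\rho/\varepsilon)\ge\varepsilon^2(1-n^{-1/2})\ge\varepsilon^2/\kappa .
\]
This proves (i). Since $1/\alpha\le\sqrt2$ and $2-(l+1)/L\ge1$, we have
\[
\theta+\frac\delta\alpha\le32(\theta+4\delta)\Big(2-\frac{l+1}L\Big),
\]
which proves (ii).
\end{proof}

The proof of (i) works for every $\kappa\ge(1-n^{-1/2})^{-1}$. It therefore also gives the explicit version in \cite[Theorem~2]{wang}, whose constant $c_2$ is at least this large and whose extra terms only weaken the bounds.

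\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Let $\tau=1-l/L$, $q=\frac{1+\theta}{1-\theta}$ and $\nu=\frac{n}{(1+\theta)(1-2\eta)}$. Fix a unit vector $u\in\R^K$, and write $m_j=m_j(Mu)$ and $r_j=r_j(Mu)$. Lemmas~\ref{lem:means} and~\ref{lem:ratio} give $m_0\le1$ and $r_{L-1}\ge r_0\ge\lambda_1/2$. By \eqref{eq:sandwich},
\[
(1-2\eta)m_L\le m_L-\delta m_{L-1}\le\|WMu\|^2=\frac n{1+\theta},
\]
so $m_L\le\nu$. The ratios $r_j$ are nondecreasing, so $\log m_j$ is convex in $j$, and $m_l\le m_0^{\tau}m_L^{1-\tau}\le\nu^{1-\tau}$. In the other direction, Lemma~\ref{lem:spectrum} gives $\lambda_1^L\le q\nu$, so \eqref{eq:lower} yields
\[
m_l\ge\gamma_l\,\nu^{1-\tau},\qquad\text{where}\quad\gamma_l=\frac{1-2\eta}{1+\eta}\,q^{-\tau}.
\]
Both bounds hold for every unit vector $u$, so the argument of Appendix~\ref{app:disc} applies with $\gamma_l$ in place of $\gamma$. Using $\tanh x\le x$ for $x\ge0$, we get
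\[
1-D_l\le\frac{1-\gamma_l}{1+\gamma_l}\le\frac12\log\frac1{\gamma_l}
=\frac\tau2\log q+\frac12\log\Big(1+\frac{3\eta}{1-2\eta}\Big)
\le\frac{\tau\theta}{1-\theta^2}+2\eta .
\]
The claim follows from $\theta<1/4$ and $\eta\le\delta/\alpha$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{papyan} V.~Papyan, X.~Y. Han, and D.~L. Donoho, ``Prevalence of neural collapse during the terminal phase of deep learning training,'' \emph{Proc. Natl. Acad. Sci.}, vol.~117, no.~40, pp.~24652--24663, 2020.

\bibitem{hesu} H.~He and W.~J. Su, ``A law of data separation in deep learning,'' \emph{Proc. Natl. Acad. Sci.}, vol.~120, no.~36, e2221704120, 2023.

\bibitem{wang} P.~Wang, X.~Li, C.~Yaras, Z.~Zhu, L.~Balzano, W.~Hu, and Q.~Qu, ``Understanding deep representation learning via layerwise feature compression and discrimination,'' \emph{J. Mach. Learn. Res.}, vol.~26, no.~220, pp.~1--61, 2025. arXiv:2311.02960.

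\bibitem{acgh} S.~Arora, N.~Cohen, N.~Golowich, and W.~Hu, ``A convergence analysis of gradient descent for deep linear neural networks,'' in \emph{ICLR}, 2019.

\bibitem{hj} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\bibitem{yaras} C.~Yaras, P.~Wang, W.~Hu, Z.~Zhu, L.~Balzano, and Q.~Qu, ``The law of parsimony in gradient descent for learning deep linear networks,'' arXiv:2306.01154, 2023.

\bibitem{jacot} A.~Jacot, P.~S\'uken\'ik, Z.~Wang, and M.~Mondelli, ``Wide neural networks trained with weight decay provably exhibit neural collapse,'' in \emph{ICLR}, 2025. arXiv:2410.04887.

\bibitem{gawade} P.~Gawade, K.~Fischer, G.~Wolf, and E.~Szczurek, ``A closed form depth-width law for neural collapse in deep linear networks,'' arXiv:2610.21820, 2026.

\bibitem{ach} S.~Arora, N.~Cohen, and E.~Hazan, ``On the optimization of deep networks: Implicit acceleration by overparameterization,'' in \emph{ICML}, 2018.

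\bibitem{temple} G.~Temple, ``The theory of Rayleigh's principle as applied to continuous systems,'' \emph{Proc. Roy. Soc. London Ser. A}, vol.~119, pp.~276--293, 1928.

\bibitem{kato} T.~Kato, ``On the upper and lower bounds of eigenvalues,'' \emph{J. Phys. Soc. Japan}, vol.~4, pp.~334--339, 1949.

\bibitem{fang} Y.~Fang, V.~D. Calhoun, and Y.~Bi, ``Minimal sharpness of linear networks,'' arXiv:2612.07630, 2026.

\end{thebibliography}

\end{document}
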